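# Differentially Private Identification with Many Answers: The Exact Trade-off between Search and Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential experiment must identify one of $M$ answers with error probability at most $\delta$, and its whole protocol must be $\epsilon$-differentially private. Without privacy, when the experimenter may design the arms freely, Burnashev's theorem says that the optimal expected length is a search cost, linear in $\log M$, plus a confirmation cost, linear in $\log(1/\delta)$. We determine what replaces this law in the high-privacy regime. For every finite family of response distributions, we obtain the optimal length with its exact constant as $\epsilon,\delta\to0$, uniformly in $M$. It is the value of a linear programme with three constraints, which involve a smallest, an average and a largest mean Total Variation distance. The additive law survives for binary responses, but it fails already for three-valued responses. For some families, error $1/M$ costs nothing beyond the search. Two other non-private facts also fail. No bounded number of batches is optimal in general, and the threshold queries of dose finding are strictly weaker than arbitrary queries.

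**Keywords:** differential privacy, pure exploration, fixed confidence, Burnashev exponent, noisy binary search

## 1 Introduction

In fixed-confidence pure exploration, a learner pulls arms, observes random responses, and stops once it can name the correct answer with probability $1-\delta$. In a clinical trial each response belongs to a patient, and the assignments, the stopping time and the conclusion are all published. Azize, Jourdan, Al Marjani and Basu (2026) asked how many samples Best Arm Identification (BAI) needs when this record must satisfy $\epsilon$-global Differential Privacy (DP). For small $\epsilon$ they found, up to constants, $T^\star_{\rm TV}\log(1/\delta)/\epsilon$, where $T^\star_{\rm TV}$ is a characteristic time built from the Total Variation (TV) distance. Jourdan and Azize (2025) reduced the gap between the bounds to a factor below 8 for every $\epsilon$.

These results send $\delta$ to zero on a fixed problem. They measure the cost of *confirming* an answer, and the cost of *finding* it vanishes in the limit. With many possible answers, both costs matter.

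**Example 1 (Screening and dose finding).** One of $M$ compounds is active. A patient receives any mixture of them and is cured with probability $\mu+\Delta$ if it contains the active one, and $\mu$ otherwise. In dose finding, the answer is instead the smallest effective dose among $M$ levels. The response law is the same, but a dose can only test whether the answer lies below a threshold.

Without privacy, the two costs add. If arms can be designed freely, the optimal expected length is

$$(1+o(1))\Big(\frac{\log M}{C}+\frac{\log(1/\delta)}{C_1}\Big)\qquad(\delta\to0),\tag{1}$$

where $C$ is the Shannon capacity of the response family and $C_1<\infty$ is its largest KL divergence (Burnashev, 1976). It is enough to search and then confirm (Yamamoto and Itoh, 1979). This law is the benchmark for active hypothesis testing (Naghshvar and Javidi, 2013).

### 1.1 Contributions

We address two questions.

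*A. What replaces (1) under global DP?*

*B. Do the simple designs that are optimal without privacy remain so?*

**Lower bound.** Every private strategy must meet three constraints (Theorem 5). The main obstacle is that a private learner can withhold what it knows and release it at once, so the public posterior can jump. We replace the usual stopping time of the posterior by a sequence of short public lists.

**Algorithm design.** Our algorithm publishes the answer in many small pieces. Meanwhile it keeps separating all surviving answers from one another, and pushes the eliminated ones as far away as possible. It then validates the answer on the data already used to select it, at almost no extra privacy cost (Lemma 7).

**Upper bound and consequences.** The algorithm matches the lower bound, which answers *A* in the high-privacy regime (Theorem 1). In general, no choice of constants restores (1) (Corollary 10). The answer to *B* is negative, both for boundedly many batches (Theorem 11) and for threshold queries (Theorem 12).

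### 1.2 Outline

Section 2 sets up the problem. Section 3 gives the characteristic time, the lower bound and the algorithm. Section 4 treats restricted strategies. The longer proofs are in the appendices.

## 2 Differential Privacy and Identification with Many Answers

### 2.1 Background: Differential Privacy

Let $\mathcal Y$ be a finite set of responses. Call $g:\mathcal Y^n\to[0,\infty)$ **$\lambda$-smooth** if $g(y)\le e^\lambda g(y')$ whenever $y$ and $y'$ differ in one entry. Sums, maxima, minima and nonnegative multiples preserve this property. A mechanism with countably many outputs is $\lambda$-DP (Dwork et al., 2006) exactly when the probability of each output is $\lambda$-smooth.

### 2.2 Background: Identification in the Fixed-Confidence Setting

Fix a known finite family $(\nu_x)_{x\in\mathcal X}$ of distributions on $\mathcal Y$, not all equal. Write

$$d(x,x')=\mathrm{TV}(\nu_x,\nu_{x'}),\qquad D=\max_{x,x'}d(x,x')>0.$$

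The unknown answer is $\theta\in[M]$, with $M\ge2$. An **arm** is a map $a:[M]\to\mathcal X$, and pulling it returns a fresh sample from $\nu_{a(\theta)}$. All such maps are available unless stated otherwise. A structured bandit with $M$ instances having distinct best arms, and reward laws in the family, offers a subset of these arms. Our lower bound therefore applies to it.

A strategy $\pi$ pulls arms adaptively, stops after $\tau$ pulls and recommends $\hat\theta$. It is **$\delta$-correct** if $\mathbb P_\theta(\tau<\infty,\hat\theta=\theta)\ge1-\delta$ for every $\theta$.

### 2.3 Problem Statement

The **transcript** is $z=(a_1,\dots,a_\tau,\hat\theta)$. Let $\pi(z\mid y)$ be its probability when the responses are fixed to $y\in\mathcal Y^\tau$, so that

$$\mathbb P_\theta(z)=\sum_y\pi(z\mid y)\prod_t\nu_{a_t(\theta)}(y_t).$$

The strategy is **$\epsilon$-global DP** if $\pi(z\mid\cdot)$ is $\epsilon$-smooth for every $z$. This is equivalent to the definition of Azize et al. (2026), since a transcript reads one entry from each row of their reward table. We study

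$$T^\star(M,\delta,\epsilon)=\inf_\pi\max_\theta\mathbb E_\theta[\tau],$$

where the infimum is over $\delta$-correct, $\epsilon$-global DP strategies. Throughout, $N=\log(M/\delta)$ and $\bar\epsilon=e^\epsilon-1$.

## 3 Global Differentially Private Identification

For a distribution $P$ on $\mathcal X$ and independent $X,X'\sim P$, define

$$r(P)=\min_Q\mathbb E\,\mathrm{TV}(\nu_X,Q),\qquad s(P)=\mathbb E\,d(X,X'),\qquad f(P)=\max_{x\in\mathcal X}\mathbb E\,d(X,x),$$

where $Q$ ranges over all distributions on $\mathcal Y$. These functions are continuous, and $r\le s\le f\le D$.

A **plan** is a finite or countable list of pairs $(w_j,P_j)$ with $w_j\ge0$, together with a number $c\ge0$. Its cost is $\sum_jw_j+c$. It is **feasible** for $(\alpha,\beta)\in\mathbb R_+^2$ if

$$\sum_jw_jr(P_j)\ge\alpha,\tag{C1}$$

$$\sum_jw_js(P_j)+cD\ge\beta,\tag{C2}$$

$$\sum_jw_jf(P_j)+cD\ge\alpha+\beta.\tag{C3}$$

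The **characteristic time** $T_{\rm TV}(\alpha,\beta)$ is the infimum of the costs of feasible plans.

Think of $w_j$ as search time and $c$ as confirmation time. Constraint (C1) pays for publishing the answer. Constraint (C2) separates it from the few rivals eliminated last. Constraint (C3) separates it from the many rivals eliminated first.

**Theorem 1.** *For every finite response family,*

$$\lim_{(\epsilon,\delta)\to(0,0)}\ \sup_{M\ge2}\ \left|\frac{\epsilon\,T^\star(M,\delta,\epsilon)}{T_{\rm TV}(\log M,\log(1/\delta))}-1\right|=0.$$

No relation between $M$, $\delta$ and $\epsilon$ is required. Theorem 1 is the conjunction of Theorems 5 and 9.

The function $T_{\rm TV}$ is nondecreasing and positively homogeneous. It is subadditive, because plans can be concatenated. If $P$ is uniform on two points at distance $D$, then $r(P)=D/2$. Together with (C3), this gives

$$(\alpha+\beta)/D\le T_{\rm TV}(\alpha,\beta)\le(2\alpha+\beta)/D.\tag{2}$$

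In particular, $T_{\rm TV}$ is Lipschitz.

### 3.1 Lower Bound on the Expected Sample Complexity

Fix a $\delta$-correct, $\epsilon$-global DP strategy. In all lower bounds, $\mathbb P$ and $\mathbb E$ refer to a uniformly random $\theta$. Put $d_t(\theta,\theta')=\sum_{i\le t}d(a_i(\theta),a_i(\theta'))$.

**Lemma 2 (Change of measure).** *For every transcript $z$ of length $n$ and all distributions $p_t,q_t$ on $\mathcal Y$,*

$$\mathbb E_{y\sim\otimes p_t}\pi(z\mid y)\le\exp\Big(\bar\epsilon\sum_{t\le n}\mathrm{TV}(p_t,q_t)\Big)\,\mathbb E_{y\sim\otimes q_t}\pi(z\mid y).$$

*Proof.* Replace one factor at a time. Integrating out the other coordinates leaves a function $g$ on $\mathcal Y$ with $\max g\le e^\epsilon\min g$. Hence $p_tg-q_tg\le\mathrm{TV}(p_t,q_t)(\max g-\min g)\le\bar\epsilon\,\mathrm{TV}(p_t,q_t)\,q_tg$. ∎

**Lemma 3 (The answer must be isolated).** *Let $S=\sum_{\theta'\ne\theta}e^{-\bar\epsilon d_\tau(\theta,\theta')}$. Then $\mathbb E[S\,\mathbf 1\{\hat\theta=\theta\}]\le\delta$.*

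*Proof.* By Lemma 2, $\mathbb P_{\hat\theta}(z)e^{-\bar\epsilon d_\tau(\hat\theta,\theta')}\le\mathbb P_{\theta'}(z)$, where $\hat\theta$ is the recommendation in $z$. Sum over $z$ and $\theta'\ne\hat\theta$, and divide by $M$. ∎

The next lemma says that only a few answers can become isolated faster than $s$ predicts.

**Lemma 4 (Short lists).** *Fix arms $a_1,\dots,a_t$, distributions $P_1,\dots,P_t$ on $\mathcal X$, and an integer $k\ge2$. Let*

$$F_t(\theta)=\sum_{i\le t}\big[2\,\mathbb E_{X\sim P_i}d(a_i(\theta),X)-s(P_i)\big].$$

*Each summand is nonnegative, and fewer than $k$ answers $\theta$ satisfy*

$$\min_{\theta'\ne\theta}d_t(\theta,\theta')>\frac k{k-1}F_t(\theta).\tag{3}$$

*Proof.* For $p,p'\in[0,1]$ we have $|p-p'|=\int_0^1(\mathbf 1\{p>v\}-\mathbf 1\{p'>v\})^2dv$. So $d(x,x')=\|\phi(x)-\phi(x')\|^2$ for some map $\phi$ into a Hilbert space. For independent $X\sim P$ and $X'\sim P'$, it follows that

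$$2\,\mathbb E\,d(X,X')-s(P)-s(P')=2\|\mathbb E\phi(X)-\mathbb E\phi(X')\|^2\ge0.$$

Taking $P'$ to be a point mass gives nonnegativity.

Suppose that a set $B$ of $k$ answers satisfies (3). Take $P=P_i$, let $P'$ be the law of $a_i(\theta)$ for $\theta$ uniform on $B$, and sum over $i$. We obtain $k^{-2}\sum_{\theta,\theta'\in B}d_t(\theta,\theta')\le k^{-1}\sum_{\theta\in B}F_t(\theta)$. By (3), the left side is strictly larger than the right, a contradiction. ∎

**Theorem 5.** *As $\epsilon,\delta\to0$, uniformly in $M$ and in the strategy,*

$$\epsilon\,\mathbb E[\tau]\ge(1-o(1))\,T_{\rm TV}(\log M,\log(1/\delta)).$$

*Proof sketch.* We say that the search ends when the true answer first enters a list defined by (3). The expected use of arms before and after that time defines a plan. Lemmas 3 and 4 give (C2) and (C3). The lists are short, so replacing the search responses by samples that ignore $\theta$ gives (C1). The full proof is in Appendix A.

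*Relation to earlier bounds.* Lemma 2 is a form of Lemma 6.1 of Karwa and Vadhan (2018), with the constant familiar from amplification by subsampling. Azize et al. (2026) prove the corresponding bound for the KL divergence. Constraint (C1) is a sequential packing bound, in the spirit of Hardt and Talwar (2010) and Acharya et al. (2021). Lemma 4 adapts the averaging argument of Plotkin (1960). Splitting a run into two phases follows Burnashev (1976) and Berlin et al. (2009).

### 3.2 Private Selection and Validation

The exponential mechanism (McSherry and Talwar, 2007) can lose a factor of two through its normalisation. Testing its output on the same data costs more again under composition. An exact constant requires avoiding both losses. Fix $\gamma\in(0,1)$.

**Lemma 6 (Selection).** *Let $\lambda\le1$. Let $\omega_1,\dots,\omega_U$ be positive and $\lambda$-smooth, with $\sum_u\min\{1,\omega_u(y)\}\le L$ for all $y$. Put $Z=2L/\gamma+\sum_u\log(1+\omega_u)$. Output $u$ with probability $\log(1+\omega_u)/Z$, and $\bot$ with the remaining probability. This mechanism is $(1+\gamma)\lambda$-DP.*

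*Proof.* By concavity, $\log(1+e^\lambda\omega)\le e^\lambda\log(1+\omega)$, so all numerators are $\lambda$-smooth. Also,

$$\log(1+e^\lambda\omega)-\log(1+\omega)\le(e^\lambda-1)\frac{\omega}{1+\omega}\le2\lambda\min\{1,\omega\}.$$

For neighbours $y,y'$, this gives $Z(y')\le Z(y)+2\lambda L\le e^{\gamma\lambda}Z(y)$. ∎

In the next lemma, $p(y)$ is the probability of something already published, and $A(y)$ measures the evidence in its favour. We then publish "accept" with probability $\psi(y)$ and "reject" otherwise.

**Lemma 7 (Validation on the same data).** *Let $p\le1$ and $A$ be positive and $\lambda$-smooth, and put $\psi=1-(1+A/p)^{-\gamma}$. Then $p\psi$ and $p(1-\psi)$ are $(1+2\gamma)\lambda$-smooth. Moreover, $p\psi\le A$ and $\psi\ge1-A^{-\gamma}$.*

*Proof.* The function $\Psi(v)=1-(1+v)^{-\gamma}$ is increasing and concave, with $\Psi(0)=0$. So $p\Psi(A/p)$ is homogeneous of degree one and nondecreasing in both $p$ and $A$. It is therefore $\lambda$-smooth. Next, $p(1-\psi)=p^{1+\gamma}(p+A)^{-\gamma}$ is $(1+2\gamma)\lambda$-smooth. The last two claims follow from $\Psi(v)\le v$ and $p\le1$. ∎

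*Relation to earlier mechanisms.* Bun et al. (2019) also exploit a small number of high-scoring candidates, under approximate DP. Reusing data without composition is reminiscent of gradual release (Koufogiannis et al., 2016). Lemma 7 places no restriction on the form of the first release.

### 3.3 A Multi-Stage Algorithm

We first turn a plan into an ordered schedule. Write $r_j,s_j,f_j$ for the values of $r,s,f$ at $P_j$.

**Lemma 8 (Schedule).** *Let $\alpha,\beta\ge0$ and $\zeta>0$. There exist a plan with $J<\infty$ positive weights and cost $W<T_{\rm TV}(\alpha,\beta)+\zeta$, and positive numbers $\eta,\alpha_1,\dots,\alpha_J$, such that $\sum_j\alpha_j>\alpha$ and, for every $j$,*

$$\alpha_j<w_jr_j,\qquad\sum_{i\le j}w_is_i+\sum_{i>j}w_if_i+cD-\sum_{i\ge j}\alpha_i\ge\beta+\eta.\tag{4}$$

*Proof.* By continuity, for some $\eta>0$ there is a plan of cost below $T_{\rm TV}(\alpha,\beta)+\zeta$ that is feasible for $(\alpha+3\eta,\beta+3\eta)$. Keep finitely many positive weights, and perturb each $P_j$ to have full support, so that $r_j>0$. This can be done while staying feasible for $(\alpha+2\eta,\beta+2\eta)$.

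Take $\alpha_j$ proportional to $w_jr_j$, with sum $\alpha+\eta$. Then $\alpha_j<w_jr_j$. Split the entries into equal parts until every $\alpha_j\le\eta$, and sort them by decreasing $w_j(s_j-f_j)+\alpha_j$. These numbers are the increments of

$$\Phi(j)=\sum_{i\le j}w_is_i+\sum_{i>j}(w_if_i-\alpha_i)+cD,$$

so $\Phi$ is concave. By (C3) and (C2), both $\Phi(0)$ and $\Phi(J)$ are at least $\beta+2\eta$. Hence $\Phi(j)-\alpha_j\ge\beta+\eta$ for every $j$. ∎

*Parameters.* Given a schedule and $\gamma\in(0,1)$, set

$$\lambda=\frac{\epsilon}{(1+\gamma)(1+2\gamma)},\quad n_j=\Big\lceil\frac{w_jN}\lambda\Big\rceil,\quad n_c=\Big\lceil\frac{cN}\lambda\Big\rceil,\quad M_j=\lceil e^{\alpha_jN}\rceil,\quad L=\Big\lceil\frac{1+\log|\mathcal Y|}{\gamma^2}\Big\rceil,$$

and $n=n_c+\sum_jn_j$. We write answers as $\theta=(\theta_1,\dots,\theta_J)\in\prod_j[M_j]$. Let $b_j\in\mathcal X$ attain $f(P_j)$, and let $x^+,x^-$ satisfy $d(x^+,x^-)=D$.

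For $X\sim P_j$ and $Y\mid X\sim\nu_X$, the minimax theorem gives

$$r_j=\max_{h:\mathcal X\times\mathcal Y\to[0,1]}\Big\{\mathbb Eh(X,Y)-\max_y\mathbb Eh(X,y)\Big\}.$$

Subtracting a constant from a maximiser yields $h_j$, with values in an interval of length one, such that

$$\mathbb Eh_j(X,Y)=r_j,\qquad\mathbb Eh_j(X,y)\le0\quad\text{for all }y.\tag{5}$$

**Algorithm 1.** Repeat the following attempt, with fresh participants and randomness, until it accepts.

1. *Codebook.* For every $j$ and $\theta$, draw $x_j(\theta)\sim P_j^{\otimes n_j}$ independently. Put $H_j(\theta,y)=\sum_th_j(x_{j,t}(\theta),y_t)$. Abandon the attempt unless the codebook is *good*, meaning that for every $j$:
   - (a) for every $y\in\mathcal Y^{n_j}$, fewer than $L$ answers have $H_j(\theta,y)>\gamma n_j$;
   - (b) for all $\theta\ne\theta'$, $\sum_td(x_{j,t}(\theta),x_{j,t}(\theta'))\ge(s_j-\gamma)n_j$;
   - (c) for all $\theta$, $\sum_td(x_{j,t}(\theta),b_j)\ge(f_j-\gamma)n_j$.

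2. *Search.* For $j=1,\dots,J$, pull $n_j$ arms. The $t$-th one maps $\theta$ to $x_{j,t}(\theta)$ if $\theta_{<j}=\hat\theta_{<j}$, and to $b_j$ otherwise. Given the responses $y$ of this stage, select $\hat\theta_j\in[M_j]$ by Lemma 6, with
$$\omega_u(y)=M_j^{-1}\max_{\theta:\ \theta_{\le j}=(\hat\theta_{<j},u)}e^{\lambda(H_j(\theta,y)-\gamma n_j)}.$$
Abandon the attempt if the output is $\bot$.

3. *Confirmation.* Pull $n_c$ times the arm that maps $\hat\theta$ to $x^+$ and every other answer to $x^-$.

4. *Validation.* Let $(a_t,y_t)_{t\le n}$ be all the arms and responses of the attempt. For $\theta\ne\hat\theta$, put
$$E_{t,\theta}=\{v\in\mathcal Y:\nu_{a_t(\hat\theta)}(v)>\nu_{a_t(\theta)}(v)\},\qquad\Gamma_\theta=\sum_{t\le n}\big[\mathbf 1\{y_t\in E_{t,\theta}\}-\nu_{a_t(\hat\theta)}(E_{t,\theta})\big].$$
Let $p$ be the product of the probabilities of the $J$ selections made, and let $A=\exp(\lambda\gamma n+\lambda\min_{\theta\ne\hat\theta}\Gamma_\theta)$. With probability $1-(1+A/p)^{-\gamma}$, accept and recommend $\hat\theta$.

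The sets $E_{t,\theta}$ are Scheffé sets, as in private hypothesis selection (Bun et al., 2019). Condition (a) is the usual list-decoding property of a random code.

**Theorem 9.** *As $\epsilon,\delta\to0$, uniformly in $M$,*

$$\epsilon\,T^\star(M,\delta,\epsilon)\le(1+o(1))\,T_{\rm TV}(\log M,\log(1/\delta)).$$

*Proof sketch.* For small $\epsilon$, each stage is much longer than $\log M$. Every surviving answer can therefore have its own codeword without disturbing the selection. A rival eliminated at stage $j$ is separated at rate $s$ up to that stage and at rate $f$ afterwards. Inequality (4) is the resulting union bound. The full proof is in Appendix B.

### 3.4 Discussion

**Corollary 10 (Closed forms).**

*(i) Binary responses. If $|\mathcal Y|=2$, then $D\,T_{\rm TV}(\alpha,\beta)=2\alpha+\beta$.*

*(ii) Symmetric $q$-valued responses. Let $\mathcal X=\mathcal Y=[q]$ with $q\ge3$. Under $\nu_x$, the response is $x$ with probability $D$, and is uniform on $[q]$ otherwise. Then*

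$$D\,T_{\rm TV}(\alpha,\beta)=\max\Big\{\alpha+\beta,\ \frac{q\alpha+\beta}{q-1}\Big\}.$$

*(iii) Private strata. Let $\mathcal X=[3]$. Under $\nu_x$, the response is a uniform stratum $i\in[3]$ together with a Bernoulli outcome of mean $\mu+\Delta\mathbf 1\{i=x\}$. Then $D=2\Delta/3$ and*

$$D\,T_{\rm TV}(\alpha,\beta)=\alpha+\max\{\alpha,\beta\}.$$

The proof is in Appendix C, which also shows that (C2) cannot be dropped in general.

*The additive law fails.* Screening, as in Example 1, takes $(1+o(1))(2\log M+\log(1/\delta))/(\epsilon\Delta)$ patients, which has the shape of (1). In case (iii), by contrast, every vanishing error level down to $1/M$ has the same first-order cost.

This rules out (1) at every sufficiently small *fixed* $\epsilon$. For large $M$, the quantities

$$T^\star(M,1/\log M,\epsilon),\qquad T^\star(2,1/M,\epsilon),\qquad T^\star(M,1/M,\epsilon)$$

are close to $2$, $1$ and $2$ times $\log M/(\epsilon D)$. An additive law, whatever its constants, would make the third asymptotic to the sum of the first two. The effect is specific to the global model. A fixed local randomiser only changes the response family, so (1) still applies.

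*Comparison with earlier work.* For two hypotheses, Canonne et al. (2019) determine the private sample complexity up to constants, and Jacobsen et al. (2026) obtain the exact rate of evidence at every $\epsilon$. Chen et al. (2026) study fixed-budget exponents for private BAI. In these settings the number of answers is fixed. Bun et al. (2019) allow it to grow, with unspecified constants and no choice of arms. Sun and Zhou (2026) study a different privacy notion for twenty questions, which hides the target. To our knowledge, Theorem 1 is the first exact trade-off between search and confidence under global DP.

## 4 Restricted Strategies

### 4.1 Rounds of Adaptivity

A **$J$-batch strategy** announces $J$ finite, possibly empty, lists of arms in turn. It sees the responses to one list before announcing the next, and the lists are part of the transcript. Without privacy, three batches attain (1): one to search, one to confirm, and a longer one used only after a rejection.

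**Theorem 11.** *Take the family of Corollary 10(ii) with $q=3$, and let $\delta=1/M$. For every fixed $J$, as $\epsilon\to0$ and $M\to\infty$, every $\delta$-correct, $\epsilon$-global DP, $J$-batch strategy satisfies*

$$\mathbb E[\tau]\ge(1+4^{-J}-o(1))\,T^\star(M,\delta,\epsilon).$$

So the number of stages in Algorithm 1 has to grow as one approaches the optimum. The proof is in Appendix D.

### 4.2 Dose Finding

Now allow only the arms $q\in[M]$, whose response is Bernoulli with mean $\mu+\Delta\mathbf 1\{q\ge\theta\}$. This is noisy binary search. For symmetric noise and no privacy, these arms attain the same search cost $\log M/C$ as arbitrary arms (Burnashev and Zigangirov, 1974; Ben-Or and Hassidim, 2008). The same is then true after randomised response.

**Theorem 12.** *As $\epsilon,\delta\to0$ and $M\to\infty$, every $\delta$-correct, $\epsilon$-global DP dose-finding strategy satisfies*

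$$\mathbb E[\tau]\ge\Big(\frac94-o(1)\Big)\frac{\log M}{\epsilon\Delta}.$$

When $\log(1/\delta)=o(\log M)$, arbitrary arms achieve the constant $2$, by Corollary 10(i). We do not claim that $9/4$ is sharp. The proof is in Appendix E.

## 5 Conclusion and Perspectives

At high privacy, a learner knows much more than it may publish, and it can use the search samples a second time as evidence. Theorem 1 determines exactly how much this saves. The trade-off at a general fixed $\epsilon$ remains open, as does the exact constant for dose finding. Algorithm 1 enumerates all response sequences to check its codebook, so an efficient implementation is a further question.

## Appendix A. Proof of Theorem 5

Put $\alpha=\log M$ and $\beta=\log(1/\delta)$, so that $N=\alpha+\beta\to\infty$. By (2), we may assume $\epsilon\mathbb E\tau\le2N/D$. Let $k=\lceil N^2\rceil$ and $\ell=\lceil1/\epsilon\rceil$.

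*Step 1: The plan.* We define $P_t$, $Q_t$ and $B_t$ recursively, as deterministic functions of $a_1,\dots,a_t$.

- $P_t$ is the conditional law of $a_t(\theta)$, given that the first $t$ arms pulled are $a_1,\dots,a_t$ and that $\theta\notin B_1\cup\dots\cup B_{t-1}$. It is arbitrary if this event is null.
- $Q_t$ attains the minimum in $r(P_t)$.
- $B_t$ is the set of answers satisfying (3) if $\ell$ divides $t$, and is empty otherwise.

Let $\sigma=\min\{\tau,\inf\{t:\theta\in B_t\}\}$. For every nonnegative function $g$ on $\mathcal X$, possibly depending on $a_1,\dots,a_t$, the definition of $P_t$ gives

$$\mathbb E\big[\mathbf 1\{\sigma\ge t\}\,g(a_t(\theta))\big]=\mathbb E\big[\mathbf 1\{\sigma\ge t\}\,\mathbb E_{X\sim P_t}g(X)\big].\tag{6}$$

For each finite sequence $a_1,\dots,a_t$, include $P_t$ in the plan, with weight equal to the probability that these are the first $t$ arms and $\sigma\ge t$. Put $c=\mathbb E[\tau-\sigma]$. The cost of this plan is $\mathbb E\tau$. Denote the left sides of (C1), (C2) and (C3) by $G_1$, $G_2$ and $G_3$.

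*Step 2: Constraints (C2) and (C3).* Lemma 3 and Jensen's inequality give

$$\mathbb E[-\log S\mid\hat\theta=\theta]\ge\log\frac{1-\delta}\delta.$$

The smallest of the numbers $\bar\epsilon d_\tau(\theta,\theta')$, $\theta'\ne\theta$, is at least $-\log S$. By convexity, their average is at least $\log(M-1)-\log S$. They are nonnegative, so

$$\bar\epsilon\,\mathbb E\min_{\theta'\ne\theta}d_\tau(\theta,\theta')\ge\beta-o(N),\qquad\frac{\bar\epsilon}{M-1}\,\mathbb E\sum_{\theta'}d_\tau(\theta,\theta')\ge N-o(N).\tag{7}$$

If $\sigma\ge1$, let $t_0\ge0$ be the largest multiple of $\ell$ strictly below $\sigma$. Then (3) fails for $\theta$ at time $t_0$. Hence

$$\min_{\theta'\ne\theta}d_\tau(\theta,\theta')\le\frac k{k-1}F_\sigma(\theta)+D(\tau-\sigma+\ell).$$

This is also true when $\sigma=0$. By (6), $\mathbb EF_\sigma(\theta)=\sum_jw_js(P_j)$. Since $\bar\epsilon\ell=O(1)$, the first part of (7) yields $\bar\epsilon G_2\ge\beta-o(N)$.

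Next apply (6) to $g(x)=M^{-1}\sum_{\theta'}d(x,a_t(\theta'))$, whose $P_t$-mean is at most $f(P_t)$. This gives $M^{-1}\mathbb E\sum_{\theta'}d_\tau(\theta,\theta')\le G_3$. If $M\ge N$, the second part of (7) yields $\bar\epsilon G_3\ge N-o(N)$. If $M<N$, then $\alpha=o(N)$, and the same bound follows from $G_3\ge G_2$.

*Step 3: Constraint (C1).* Let $\tilde{\mathbb P}$ be the law of the following experiment. The answer $\theta$ is uniform and the strategy is unchanged. Response $t$ is drawn from $Q_t$ if $\theta\notin B_1\cup\dots\cup B_{t-1}$, and from $\nu_{a_t(\theta)}$ otherwise. Let $\mathcal E=\{\tau\le k\ell,\ \hat\theta=\theta\}$.

Couple this experiment with the run in which every response is drawn from $Q_t$. That run is independent of $\theta$, and the two agree until $\theta$ enters a list. On $\mathcal E$, the answer $\theta$ therefore belongs to one of that run's lists $B_\ell,\dots,B_{k\ell}$, or equals its recommendation. By Lemma 4, $\tilde{\mathbb P}(\mathcal E)\le k^2/M$.

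Let $\Lambda=\bar\epsilon\sum_{t\le\sigma}\mathrm{TV}(\nu_{a_t(\theta)},Q_t)$. By (6), $\mathbb E\Lambda=\bar\epsilon G_1$. Markov's inequality gives $p:=\mathbb P(\mathcal E)\ge1-\delta-2/(DN)$. Applying Lemma 2 to each pair $(\theta,z)$, and then Jensen's inequality, we get

$$k^2/M\ge\mathbb E[\mathbf 1_{\mathcal E}e^{-\Lambda}]\ge p\,e^{-\mathbb E\Lambda/p}.$$

Thus $\bar\epsilon G_1\ge p\log(pM/k^2)\ge\alpha-o(N)$.

*Step 4: Conclusion.* After scaling by $\bar\epsilon$, the plan is feasible for $((\alpha-\xi)_+,(\beta-\xi)_+)$ with some $\xi=o(N)$. Subadditivity and (2) give

$$\bar\epsilon\,\mathbb E\tau\ge T_{\rm TV}(\alpha,\beta)-3\xi/D=(1-o(1))\,T_{\rm TV}(\alpha,\beta).$$

Finally, $\bar\epsilon/\epsilon\to1$. ∎

## Appendix B. Proof of Theorem 9

By compactness, it suffices to treat sequences $(M,\delta,\epsilon)$ with $\epsilon,\delta\to0$ along which $\log M/N\to\alpha$ and $\log(1/\delta)/N\to\beta$. By homogeneity and continuity, we must show that $\limsup\epsilon T^\star/N\le T_{\rm TV}(\alpha,\beta)$.

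Fix $\zeta>0$ and a schedule from Lemma 8. Fix $\gamma$ so small that

$$w_j(r_j-2\gamma)>\alpha_j\ \text{ for all }j,\qquad2\gamma W<\eta.\tag{8}$$

Eventually $M'=\prod_jM_j\ge M$. A strategy for $M'$ answers gives one for $M$ answers, by restricting its arms and redirecting invalid recommendations. Note that $\lambda n=(W+o(1))N$, and that $\log M'=O(N)=o(n_j)$ for every $j$.

*Privacy.* Condition (a) gives $\sum_u\min\{1,\omega_u\}\le(L-1)+1$ for every response sequence, so Lemma 6 applies. The stages use disjoint responses. Hence $p$, and the probability of any sequence of selections ending in $\bot$, are $(1+\gamma)\lambda$-smooth. The function $A$ is $\lambda$-smooth.

By Lemma 7, the probability of each complete record of an attempt, including its codebook, selections and verdict, is $\epsilon$-smooth. Different attempts use disjoint responses. The probability of a transcript is a sum of products of such terms, so it is $\epsilon$-smooth.

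*The codebook is good with probability $1-o(1)$.* By (5) and Hoeffding's inequality, $H_j(\theta,y)>\gamma n_j$ has probability at most $e^{-2\gamma^2n_j}$ for fixed $y$, independently over $\theta$. So (a) fails at stage $j$ with probability at most

$$|\mathcal Y|^{n_j}\big(M'e^{-2\gamma^2n_j}\big)^L,$$

which is eventually at most $e^{-n_j}$. Conditions (b) and (c) fail with probability at most $2M'^2e^{-2\gamma^2n_j}$.

*An attempt accepts with probability $1-o(1)$.* Let $\theta^\star$ be the true answer. Generate in advance the responses that would be seen if all selections were right. They have laws $\nu_{x_{j,t}(\theta^\star)}$ at stage $j$, and $\nu_{x^+}$ during confirmation. They are independent of the codewords of the other answers.

By (5), Hoeffding's inequality and a union bound, with probability $1-o(1)$ the codebook is good and, for all $j$ and all $\theta\ne\theta^\star$,

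$$H_j(\theta^\star,y)\ge(r_j-\gamma)n_j,\qquad H_j(\theta,y)\le\gamma n_j,\qquad\Gamma_\theta\ge-\gamma n/2.$$

Here $\Gamma_\theta$ is computed for $\hat\theta=\theta^\star$, so its terms are independent and centred given the codebook.

On this event the wrong weights $\omega_u$ sum to at most $1$. By (8), the right one satisfies

$$\log\omega_{\theta^\star_j}\ge\big(w_j(r_j-2\gamma)-\alpha_j\big)N-\log2\longrightarrow\infty.$$

Since $2L/\gamma$ is constant, every selection is right with probability $1-o(1)$. Then $A\ge e^{\lambda\gamma n/2}\to\infty$, so by Lemma 7 the attempt accepts with probability $1-o(1)$. These estimates are uniform in $\theta^\star$.

*Wrong acceptances.* Fix a good codebook and $\hat\theta\ne\theta^\star$. They determine the arms $a_1,\dots,a_n$ of an attempt that selects $\hat\theta$. The probability of selecting and accepting $\hat\theta$ is the mean of $p\psi$ under $\otimes_t\nu_{a_t(\theta^\star)}$. Under this law, $\Gamma_{\theta^\star}$ has mean $-d_n(\hat\theta,\theta^\star)$. By $p\psi\le A$ and Hoeffding's lemma, the probability is at most

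$$\exp\big(\lambda\gamma n+\lambda^2n/8-\lambda d_n(\hat\theta,\theta^\star)\big).$$

Let $j$ be the first coordinate at which $\hat\theta$ and $\theta^\star$ differ. At stages $i\le j$, both receive their own codewords. At stages $i>j$, $\hat\theta$ receives its codeword and $\theta^\star$ receives $b_i$. By (b) and (c),

$$\lambda d_n(\hat\theta,\theta^\star)\ge N\Big(\sum_{i\le j}w_is_i+\sum_{i>j}w_if_i+cD\Big)-\lambda\gamma n.$$

At most $2^J\exp(N\sum_{i\ge j}\alpha_i)$ answers $\hat\theta$ correspond to a given $j$. By (4), an attempt accepts a wrong answer with probability at most

$$J2^J\exp\big(-N(\beta+\eta-2\gamma W-o(1))\big).$$

By (8), this is eventually at most $\delta/2$.

*Conclusion.* The attempts are independent and identically distributed, and each accepts with probability $1-o(1)$. So the algorithm is eventually $\delta$-correct, and $\mathbb E_{\theta^\star}\tau\le(1+o(1))n$. Therefore $\limsup\epsilon T^\star/N\le(1+\gamma)(1+2\gamma)W$. Let $\gamma\to0$, and then $\zeta\to0$. ∎

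## Appendix C. Proof of Corollary 10

(i) Let $\mu_0<\mu_1$ be the extreme means in the family, and let $m$ be the $P$-average of the means. By convexity, $f(P)=\max\{m-\mu_0,\mu_1-m\}$. Taking $Q$ at an endpoint gives $r(P)\le\min\{m-\mu_0,\mu_1-m\}$. Hence $r+f\le D$, and adding (C1) to (C3) matches the upper bound in (2).

(ii) Here $r(P)\le D(1-\max_xP(x))$ and $f(P)=D(1-\min_xP(x))$. Since $(q-1)\max P+\min P\ge1$, we have $r+f/(q-1)\le D$. Adding (C1) to $1/(q-1)$ times (C3) gives one lower bound, and (2) gives the other.

Let $P$ be uniform on $k$ symbols. Partition $[q]$ into sets $E_x\ni x$ indexed by these symbols. For every $Q$, the average of $\nu_x(E_x)-Q(E_x)$ is $D(1-1/k)$. Hence $r(P)=s(P)=D(1-1/k)$. Also $f(P)=D$ if $k<q$.

So $k=q$, $k=q-1$ and pure confirmation give plans of cost $1/D$ that are feasible for

$$\Big(\frac{q-1}q,0\Big),\qquad\Big(\frac{q-2}{q-1},\frac1{q-1}\Big),\qquad(0,1),$$

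respectively. Nonnegative combinations of consecutive points attain the lower bounds.

(iii) All pairwise distances equal $D$. Each $\nu_x$ is at distance $D/2$ from the law with mean $\mu$ in every stratum. So $r\le D/2$, and (C1) and (2) give the lower bound. If $P$ is uniform on two symbols, then $r=s=D/2$ and $f=D$. The plan with $w=2\alpha/D$ and $c=(\beta-\alpha)_+/D$ attains the bound. ∎

*Constraint (C2) is not redundant.* Take $\nu_1=(0.8,0,0.2,0)$, $\nu_2=(0,0.8,0.2,0)$ and $\nu_3=(0,0,0,1)$. The uniform law on $\{1,2\}$ has $r=0.4$ and $f=D=1$. So (C1) and (C3) alone allow the cost $\alpha+\beta$ when $\beta\ge1.5\alpha$.

However, with $p=P(3)$,

$$r\le s\le\min\{0.4+1.2p,\ 2(1-p)\},\qquad f\le1-\min\{p,\ (1-p)/5\}.$$

Thus $3r+2s+50f\le52$, and the three constraints together force $T_{\rm TV}\ge\frac{53}{52}\alpha+\beta$.

## Appendix D. Proof of Theorem 11

Let $\alpha=\log M=\log(1/\delta)$, and assume $\mathbb E\tau<\infty$. Let $z_j$ consist of the first $j$ announced lists, and let $\tau_j$ be their total length. Put $t_j=\bar\epsilon D\,\mathbb E\tau_j$, with $t_0=0$, and let $I_j$ be the mutual information between $\theta$ and $z_j$.

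Each $\nu_x$ is at distance $2D/3$ from the uniform law. Replace the responses of the first $j-1$ batches by uniform ones, which makes $z_j$ independent of $\theta$. By Lemma 2, the KL divergence from the true law of $(\theta,z)$ to the modified law is at most $\frac23t_{j-1}$. By data processing, $I_j\le\frac23t_{j-1}$.

Let $\xi$ be the posterior of $\theta$ given $z_j$. Draw $\theta'\sim\xi$, conditionally independently of everything else. The first $\tau_j$ arms are determined by $z_j$, and $s\le2D/3$. Therefore

$$\bar\epsilon\,\mathbb Ed_\tau(\theta,\theta')\le t_J-t_j/3.$$

Apply Gibbs' inequality to $\xi$, with weight $\delta$ at $\theta$ and weight $e^{-\bar\epsilon d_\tau(\theta,u)}$ at each $u\ne\theta$. Writing $\mathrm H$ for entropy, we get

$$\bar\epsilon\sum_u\xi(u)d_\tau(\theta,u)\ge\mathrm H(\xi)-\alpha\,\xi(\theta)-\log(S+\delta).$$

We bound the expectations of the three terms.

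- $\mathbb E\,\mathrm H(\xi)=\alpha-I_j$.
- By Fano's inequality, $\alpha\,\mathbb E\xi(\theta)=\alpha\,\mathbb P(\theta'=\theta)\le I_j+\log2$.
- $\mathbb E\log(S+\delta)\le-\alpha+O(1)$. On $\{\hat\theta=\theta\}$ this follows from Lemma 3 and Jensen's inequality, and the complement contributes at most $\delta\log M$.

Hence $t_J-t_j/3\ge2\alpha-\frac43t_{j-1}-c_0$ for an absolute constant $c_0$. With $\kappa=t_J-2\alpha+c_0$, this reads $t_j\le3\kappa+4t_{j-1}$. By induction $t_J\le(4^J-1)\kappa$, and so

$$t_J\ge(1+4^{-J})(2\alpha-c_0).$$

By Theorem 1 and Corollary 10(ii), $\epsilon DT^\star=(2+o(1))\alpha$. ∎

## Appendix E. Proof of Theorem 12

Assume $\mathbb E\tau<\infty$, and put $h=\bar\epsilon\Delta$ and $u_0=M/\log M$. Write $\theta=\lceil x\rceil$ with $x$ uniform on $(0,M]$. Call $x$ *interior* if $u_0<x<M-u_0$. Let $q_t$ be the $t$-th dose. Define the following functions of $x$ and of the doses:

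$$m_t(u)=h\,\#\{i\le t:|q_i-x|\le u\},\qquad Z_t=\int_0^{u_0}e^{-m_t(u)/2}du,\qquad V_t=\frac{|q_t-x|}{Z_{t-1}}.$$

*Step 1: $Z_\tau$ is small.* Each dose in $[x-u,x+u]$ separates $x$ from at most one of $x\pm u$, and the other doses separate it from neither. By the AM–GM inequality, $Z_\tau\le(1+S)/2$ for interior $x$. Lemma 3 gives $\mathbb P(S>1)\le2\delta$. So $\Lambda=\log(u_0/Z_\tau)\ge0$ satisfies

$$\mathbb E[\Lambda\mathbf 1\{x\text{ interior}\}]\ge(1-o(1))\log M.\tag{9}$$

*Step 2: Doses are rarely very close to $x$.* We claim that for $0<v<1/2$,

$$\mathbb P(x\text{ interior},\ V_t\le v\mid q_1,\dots,q_t)\le G(v):=\frac v{1-2v}.\tag{10}$$

Use Lemma 2 to compare $\theta$ with the experiment that follows $\theta'$ for $t-1$ responses and $\theta$ afterwards. Summing over the transcripts that begin with $q_1,\dots,q_t$ gives

$$\mathbb P_\theta(q_1,\dots,q_t)\le e^{\bar\epsilon d_{t-1}(\theta,\theta')}\,\mathbb P_{\theta'}(q_1,\dots,q_t).$$

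So the posterior density $w$ of $x$ changes by a factor at most $e^h$ across each earlier dose.

Suppose an interior point $x$ has $0<\rho:=|q_t-x|\le vZ_{t-1}$. For $x'\in[q_t-\rho,q_t+\rho]$ and $2\rho<u<u_0$, the point $x'$ lies between $x-u$ and $x+u$. By AM–GM,

$$w(x-u)+w(x+u)\ge2w(x')e^{-m_{t-1}(u)/2}.$$

Integrating over $u$ gives $1\ge2w(x')(Z_{t-1}-2\rho)\ge2w(x')\rho(1/v-2)$. Hence $[q_t-\rho,q_t+\rho]$ has posterior mass at most $G(v)$. These intervals are nested, and taking their union proves (10).

*Step 3: The progress of one pull.* Let

$$g_t=\log\frac{Z_{t-1}}{Z_t},\qquad\varphi_t=\frac1{Z_{t-1}}\int_0^{\min\{|q_t-x|,u_0\}}e^{-m_{t-1}(u)/2}du.$$

Then $e^{-g_t}=\varphi_t+(1-\varphi_t)e^{-h/2}$. By Jensen's inequality, $0\le g_t\le(1-\varphi_t)h/2$, so $(1+\varphi_t)g_t\le h/2$. Since $Z_{t-1}\le u_0$, a change of variables gives

$$\varphi_t\ge\int_0^{1/4}\Big[1-\mathbf 1\{V_t\le v\}-\tfrac12m_{t-1}(vZ_{t-1})\Big]dv.$$

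The sequence $Z_t$ is nonincreasing, and $g_t\le h/2$. For a fixed pull $i$, telescoping therefore gives

$$\sum_{t>i}g_t\,\mathbf 1\{|q_i-x|\le vZ_{t-1}\}\le\mathbf 1\{V_i\le v\}\Big(\log\frac v{V_i}+\frac h2\Big).$$

Sum $(1+\varphi_t)g_t\le h/2$ over $t\le\tau$, and use the last two displays together with $\sum_tg_t=\Lambda$. We obtain

$$\frac54\Lambda\le\frac{h\tau}2+\frac h2\int_0^{1/4}\sum_{t\le\tau}\mathbf 1\{V_t\le v\}\Big(1+\frac h2+\log\frac v{V_t}\Big)dv.\tag{11}$$

*Step 4: Taking expectations.* Restrict to interior $x$. By (10), the expected number of $t$ with $V_t\le v$ is at most $G(v)\mathbb E\tau$. Likewise, the expectation of $\sum_t(\log(v/V_t))_+$ is at most

$$\mathbb E\tau\int_0^v\frac{G(v')}{v'}dv'\le G(v)\,\mathbb E\tau.$$

Since $\int_0^{1/4}G=\frac14\log2-\frac18<\frac1{20}$, inequalities (9) and (11) give, for small $h$,

$$\frac54(1-o(1))\log M\le h\,\mathbb E\tau\Big(\frac12+\frac{1+h/4}{20}\Big)\le\frac59\,h\,\mathbb E\tau.$$

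As $h=(1+o(1))\epsilon\Delta$, the theorem follows. ∎
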